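\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}

\title{Sharp Dimension Bounds for\\ Preserving a Function of the 1-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casey showed that a Cauchy matrix sends $N$ points with the 1-norm to $O(\ln N)$
dimensions, where a translation invariant metric approximates
$\mu(\lambda)=\ln(1+\sqrt{2\lambda}+\lambda)$ for every distance $\lambda$ that is
not too small. We find the least worst-case dimension for this task when the target
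metric may be any F-norm, chosen after the points are known. To preserve $\mu$ exactly
for all distances above a fixed cutoff $\delta\in(0,2]$, it is
$\sqrt{2\ln N/\mu(\delta)}+\Theta(\ln\ln N)$ for arbitrary maps and
$\ln N/(2\mu(\delta))+O(\ln\ln N)$ for linear maps. A fixed multiplicative error only
changes the constants. The first upper bound holds for every finite metric space, and
the second for every norm. With no cutoff, the dimension for arbitrary maps is
$\Theta(\ln N)$. That bound does not extend to all metric spaces, some of which need
$\Omega((\ln N/\ln\ln N)^{3/2})$ dimensions.
\end{abstract}

\noindent\textbf{MSC:} 46B85, 46A16, 05E45.\\
\textbf{Keywords:} dimension reduction, embeddings of finite metric spaces, metric
preserving function, F-norm, van Kampen--Flores theorem.

\section{Introduction}

By the lemma of Johnson and Lindenstrauss~\cite{JL}, any $N$ points of Euclidean space
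can be mapped linearly to $\R^k$, with $k=O(\epsilon^{-2}\ln N)$, so that no distance
changes by more than a factor $1+\epsilon$. See Larsen and Nelson~\cite{LN} and
Jain~\cite{Jain} for the optimal order of $k$. For the 1-norm, Charikar and
Sahai~\cite{CS} rule out such a lemma for linear maps, and Brinkman and
Charikar~\cite{BC} do so for all maps. Positive results therefore give something up.
Indyk~\cite{Indyk} recovers distances with an estimator that is not a metric, while
Bartal and Gottlieb~\cite{BG} use nonlinear maps to preserve a bounded range of
distances, or a power of the distance.

Casey~\cite{Casey} keeps both linearity and the triangle inequality, but lets the
target metric not come from a norm. He measures $v\in\R^k$ by
\begin{equation}\label{eq:casey}
\rho(v)=\frac1k\sum_{i=1}^k\Big(\ln\big(1+\sqrt{\abs{v_i}}\big)
 +\tfrac12\ln\big(1+\abs{v_i}\big)\Big)
\end{equation}
and shows that for a matrix $F$ of independent Cauchy entries, $\rho(F(x)-F(y))$ is
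within a factor $1+O(\epsilon)$ of $\mu(\norm{x-y}_1)$. His function $\mu$ simplifies
(appendix~\ref{app}) to
\[
\mu(\lambda)=\ln\big(1+\sqrt{2\lambda}+\lambda\big).
\]
For $\epsilon\le1/2$, he needs $k=O(\epsilon^{-2}\ln N)$ to cover the distances above
$\sqrt{1+\epsilon}$, and $k=O(\epsilon^{-2}\ln(1/\epsilon)\ln N)$ to cover those above
$\epsilon^2/3$. He conjectures that $k=O(\epsilon^{-2}\ln^2N)$ covers all distances.

We ask how small $k$ can be made by changing the map and the metric, while preserving
the same function $\mu$. Our targets are the \emph{F-norms}: continuous functions
$\rho:\R^k\to[0,\infty)$ that vanish only at $0$ and satisfy
\[
\rho(v+w)\le\rho(v)+\rho(w),\qquad \rho(tv)\le\rho(v)\quad\text{for }\abs t\le1.
\]
These give the translation invariant metrics with star-shaped balls, and they include
\eqref{eq:casey} and all norms. Without the last condition the line would always
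suffice (remark~\ref{rem:line}).

\begin{defn}
Let $(P,d)$ be a finite metric space, $\alpha\ge1$, and $\delta\ge0$. An
\emph{$(\alpha,\delta)$-embedding} of $P$ into $\R^k$ is a map $F:P\to\R^k$ together
with an F-norm $\rho$ such that
\[
\frac1\alpha\,\mu(d(x,y))\le\rho(F(x)-F(y))\le\mu(d(x,y))
\qquad\text{whenever } d(x,y)\ge\delta .
\]
Let $\kappa(N,\delta,\alpha)$ be the least $k\ge1$ such that every set of at most $N$
points in any $\ell_1^D$ has such an embedding. Define $\klin(N,\delta,\alpha)$ in the
same way, with $F$ required to be linear.
\end{defn}

Thus $\alpha=1$ asks for no error at all, and $\delta=0$ asks for all pairs. Our
primary result is the following. Theorems~\ref{thm:arb} and~\ref{thm:lin} also let
$\delta$ shrink with $N$.

\begin{thm}\label{thm:main}
Fix $0<\delta\le2$ and $\alpha\ge1$. As $N\to\infty$,
\begin{align}
\kappa(N,\delta,\alpha)&=\sqrt{\frac{2\ln N}{\alpha\mu(\delta)}}+\Theta(\ln\ln N),
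 \label{eq:m1}\\
\klin(N,\delta,\alpha)&=\frac{\ln N}{2\alpha\mu(\delta)}+O(\ln\ln N),\label{eq:m2}\\
\kappa(N,0,\alpha)&=\Theta(\ln N).\label{eq:m3}
\end{align}
The upper bound in~\eqref{eq:m1} holds for every $N$-point metric space, and the one
in~\eqref{eq:m2} for $N$ points of any normed space. In contrast to~\eqref{eq:m3}, some
$N$-point metric spaces need $\Omega((\ln N/\ln\ln N)^{3/2})$ dimensions for an
$(\alpha,0)$-embedding.
\end{thm}

For distances at least 1, the error can be removed entirely, using about $0.407\ln N$
dimensions with a linear map and about $1.276\sqrt{\ln N}$ with a nonlinear one.
Neither constant can be lowered. So Casey's dependence on $N$ is optimal for linear
maps, whatever the F-norm, while nonlinear maps need only its square root. At his
cutoff $\epsilon^2/3$, the optimal linear dimension has order $\epsilon^{-1}\ln N$ for
large $N$. With no cutoff, linear maps cannot reach the conjectured dimension
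(remark~\ref{rem:conj}), but nonlinear maps go below it.

Casey's map and metric are chosen without looking at the points. Our lower bounds
cover that case. Our upper bounds do not: the F-norm depends on the point set, and we
do not claim it can be stored or evaluated cheaply. This is the convention used for
normed targets by Johnson, Lindenstrauss, and Schechtman~\cite{JLS} and by
Matou\v{s}ek~\cite{M96}. There, general metrics need $N^{\Omega(1/\alpha)}$ dimensions,
and comparing volumes shows that even $N$ equidistant points need order $\ln N$. So no
norm can attain~\eqref{eq:m1}. Naor~\cite[remark~3]{Naor} points to targets other than
normed spaces as a little explored direction.

The closest earlier work concerns bi-Lipschitz distortion in low dimensions, and we
borrow from it. Matou\v{s}ek~\cite{M90} obtains distortion about $N^{2/k}$ in
$\ell_2^k$ by randomly projecting Bourgain's embedding~\cite{Bourgain}, and shows with
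the van Kampen--Flores complex that the exponent is right for fixed even $k$. Lee,
Mendel, and Naor~\cite{LMN} show that the point set of~\cite{CS} has linear distortion
$\Omega(\sqrt{N/k})$ in every $k$-dimensional normed space. What we add is that an
F-norm can correct such a large distortion exactly, at a rate of one dimension for each
factor $e^{\mu(\delta)}$, and that on these examples no F-norm has a better rate. The
counting of subgraphs in lemma~\ref{lem:girth} follows~\cite{Bourgain,M96}, and the
metric in lemma~\ref{lem:build} is a variant of those of Graev~\cite{Graev} and of
Arens and Eells~\cite{AE}.

We leave open the constant in~\eqref{eq:m3}, and we do not claim that the exponent
$3/2$ for general metric spaces is sharp.

\section{Overview of the Proof}\label{sec:overview}

Fix $F:P\to\R^k$, and call a pair of distinct points \emph{admissible} if their
distance is at least $\delta$. A \emph{representation} of $v\in\R^k$ is an identity
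\[
v=\sum_{j=1}^r a_j\big(F(x_j)-F(y_j)\big),\qquad \abs{a_j}\le1,
\]
over admissible pairs, with repetitions and $r=0$ allowed. Its \emph{cost} is
$\sum_j\mu(d(x_j,y_j))$. In any $(\alpha,\delta)$-embedding, the two F-norm
inequalities give
\begin{equation}\label{eq:cost}\tag{$\diamond$}
\rho(v)\le\text{the cost of any representation of }v .
\end{equation}
Lemma~\ref{lem:build} shows there is no other obstruction. So an upper bound is a map
under which no difference $F(x)-F(y)$ has a cheap representation, and a lower bound is
a point set for which some difference always has one.

Suppose first that $\delta>0$. If $F$ is generic, a representation with fewer than $k$
terms reflects an identity that already holds in the original space, and the triangle
inequality there keeps it from being cheap. A representation with $k$ or more terms
pays at least $\mu(\delta)$ for each. If $F$ has bi-Lipschitz distortion $\Gamma$, such
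a representation can use pairs about $\Gamma$ times shorter than $(x,y)$, but this
saves only $\ln\Gamma$, because $\mu$ is logarithmic. The balance is
\[
k\,\alpha\mu(\delta)\approx\ln\Gamma .
\]
Arbitrary maps achieve $\Gamma\approx N^{2/k}$ and linear maps achieve
$\Gamma\approx\sqrt N$, which gives the main terms of~\eqref{eq:m1} and~\eqref{eq:m2}.
To match the constants, we must find two points about $\delta\Gamma$ apart whose
difference is represented by only about $k$ pairs, each at distance exactly $\delta$.
For arbitrary maps we get this from a self-intersection of a $\lceil k/2\rceil$-dimensional
complex. Each of the two sheets contributes $\lceil k/2\rceil$ pairs.

When $\delta=0$, extra terms are almost free and genericity is no longer enough. We
instead use that $\mu$ is a concave function of $\sqrt\lambda$. The square root of the
1-norm is a Hilbert space distance in which short differences are nearly orthogonal to
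long ones, and this survives a Johnson--Lindenstrauss map. The matching lower bound
packs sums of points taken from many scales at once.

We deduce the theorems in the next section from the constructions of
section~\ref{sec:upper} and the examples of section~\ref{sec:lower}. Elementary facts
about $\mu$ and about F-norms are in appendix~\ref{app}.

\section{Finishing the Proof}

Theorem~\ref{thm:main} is the union of the three theorems below. In the first two,
$N\ge300$, $0<\delta\le2$, and $\alpha\ge1$, and we write
\[
\eta=\alpha\mu(\delta),\qquad E=\ln(\delta^{-1}\ln N)\ge1 .
\]
By lemma~\ref{lem:mu}, $\sqrt\delta\le\mu(\delta)\le2$. Hence $\ln\ln N$,
$\ln(1/\delta)$, and $\ln(1/\mu(\delta))$ are all at most $2E$.

\begin{thm}[Separated Regime, Arbitrary Maps]\label{thm:arb}
Let $k_0=\sqrt{2\ln N/\eta}$. For an absolute constant $C$,
\[
\abs{\kappa(N,\delta,\alpha)-k_0}\le CE/\mu(\delta),
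\]
and the upper bound holds for all metric spaces with at most $N$ points. If $\delta$
and $\alpha$ are fixed and $N\to\infty$, then also
\[
\kappa(N,\delta,\alpha)\ge k_0+\frac{\ln\ln N}{4\eta}-O(1).
\]
\end{thm}
\begin{rem}
For fixed $\alpha$ and $c<2$, the error is $o(k_0)$ as long as
$\delta\ge(\ln N)^{-c}$.
\end{rem}
\begin{proof}
Let $(P,d)$ have at most $N$ points. Identify each point with its evaluation functional
on the Lipschitz functions that vanish at a base point. This places $P$ isometrically
in a normed space, as an affinely independent set. Bourgain's theorem~\cite{Bourgain}
gives $f:P\to\ell_2$ with
\[
d(x,y)\le\norm{f(x)-f(y)}_2\le\Gamma d(x,y),\qquad \Gamma=O(\ln N).
\]
Adding to each $f(x)$ a small multiple of its own new coordinate vector makes the
images affinely independent, and at most doubles $\Gamma$. Then $T(x-y)=f(x)-f(y)$
defines an injective linear map on the span of the differences.

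Apply lemma~\ref{lem:generic} with $k=\lceil k_0+C_0E/\mu(\delta)\rceil$. On the left
of~\eqref{eq:cond}, the first term is at most $2\ln N/k_0=\eta k_0$. The second is at
most $2\ln C_0+C_1E$, with $C_1$ absolute. For $C_0\ge2$, the right side is at least
$\eta k_0+C_0E-2$. So~\eqref{eq:cond} holds for a large absolute $C_0$.

For the lower bound, let $k=\kappa(N,\delta,\alpha)$, $j=\lceil k/2\rceil$, and
$u=2j\le k+1$. Put $b=\ln(400/\delta)$. If $N^{1/j}\ge200$, take
$L=j\lfloor N^{1/j}/200\rfloor$ in lemma~\ref{lem:skeleton}. Since $L\ge j$, the number
of points is at most
\[
2^{2j+3}(2eL/j)^j\le8(e/25)^jN\le N .
\]
Since $L\ge jN^{1/j}/400$ and $\mu(\delta L)\ge\ln(\delta L)$, the lemma gives
\begin{equation}\label{eq:strong}
\frac{2\ln N}{u}+\ln j\le\eta u+b .
\end{equation}
If $N^{1/j}<200$, then $2\ln N/u<\ln200\le b$. In both cases
\[
2\ln N\le\eta u^2+bu\le\eta\Big(u+\frac b{2\eta}\Big)^2,
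\]
so $k\ge k_0-1-b/(2\eta)\ge k_0-CE/\mu(\delta)$.

Now fix $\delta$ and $\alpha$. We have shown that $u\sim k_0$, so $N^{1/j}\to\infty$
and $\ln j=\frac12\ln\ln N+O(1)$. Inequality~\eqref{eq:strong} then reads
\[
\eta\,(u-k_0)\,\frac{u+k_0}{u}\ge\frac12\ln\ln N-O(1).
\]
For large $N$ this forces $u>k_0$. Then $(u+k_0)/u\le2$, and the last claim follows.
\end{proof}

\begin{thm}[Separated Regime, Linear Maps]\label{thm:lin}
Let $k_1=\ln N/(2\eta)$. For an absolute constant $C$,
\[
\abs{\klin(N,\delta,\alpha)-k_1}\le CE/\mu(\delta),
\]
and the upper bound holds for sets of at most $N$ points in any normed space.
\end{thm}
\begin{proof}
The differences span a space of dimension less than $N$, so John's
theorem~\cite{John} gives a linear map $T$ on it with
$\norm v\le\norm{Tv}_2\le\sqrt N\norm v$. Apply lemma~\ref{lem:generic} with
$\Gamma=\sqrt N$ and $k=\lceil k_1+C_0E/\mu(\delta)\rceil$. The left side
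of~\eqref{eq:cond} is at most $4\eta+\frac12\ln N+2\ln C_0+C_1E$, with $C_1$ absolute.
For $C_0\ge10$, the right side is at least $4\eta+\frac12\ln N+C_0E-10$. Again a large
absolute $C_0$ works.

For the lower bound, let $k=\klin(N,\delta,\alpha)$. Let $m$ be the largest power of 2
with $2m+1\le N$, so that $m\ge N/4$. Then
\begin{equation}\label{eq:linlow}
\ln\Big(\delta\sqrt{N/(4k)}\Big)\le k\eta .
\end{equation}
For $k\le m$ this follows from lemma~\ref{lem:hadamard}. For $k>m$ the left side is at
most $\ln\delta\le\mu(\delta)$. If $k<k_1$, then $\ln k=O(E)$, and~\eqref{eq:linlow}
gives $k\ge k_1-O(E)/\eta$.
\end{proof}

\begin{rem}\label{rem:conj}
Taking $\delta=N^{-1/4}$ in~\eqref{eq:linlow} gives
$\klin(N,0,\alpha)\ge N^{1/8}/(2\alpha)$ for large $N$. The map in the next theorem
therefore cannot be linear in general.
\end{rem}

\begin{thm}[Small Regime]\label{thm:small}
There are absolute constants $c,C>0$ such that, for each $\alpha\ge1$ and all
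sufficiently large $N$,
\[
\frac{c\ln N}{\ln(2\alpha)}\le\kappa(N,0,\alpha)\le\kappa(N,0,1)\le C\ln N .
\]
Moreover, if every metric space with at most $N$ points has an $(\alpha,0)$-embedding
into $\R^k$, then $k\ge c\,\alpha^{-1}(\ln N/\ln\ln N)^{3/2}$.
\end{thm}
\begin{proof}
The upper bound is lemma~\ref{lem:root}, and the last claim is lemma~\ref{lem:girth}.
For the lower bound we may assume $k=\kappa(N,0,\alpha)\le\ln N$. Use
lemma~\ref{lem:spider} with $n=\lfloor\sqrt N\rfloor$ and $J=\lceil\ln(2k)\rceil$. The
number $L$ there is at most a power of $\ln N$ depending on $\alpha$, so the set has
$nL+1\le N$ points for large $N$. The lemma gives
\[
J\ln n\le k\big(2\ln(2k)+2J\ln B\big)\le2Jk(1+\ln B),
\]
where $B=\lceil4\alpha\rceil+1$. Divide by $J$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\begin{lem}[Building the Metric]\label{lem:build}
Let $F:P\to\R^k$. Suppose that for each admissible pair, every representation of
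$F(x)-F(y)$ costs at least $\mu(d(x,y))/\alpha$. Then some F-norm makes $F$ an
$(\alpha,\delta)$-embedding.
\end{lem}
\begin{rem}\label{rem:line}
Suppose we drop the condition $\rho(tv)\le\rho(v)$, keeping only symmetry. The proof
below then works with coefficients restricted to $\pm1$. Any $F:P\to\R$ with rationally
independent values satisfies the resulting hypothesis with $\alpha=1$, because the pairs
in a representation must contain a path from $x$ to $y$.
\end{rem}
\begin{proof}
We may assume there is an admissible pair. Let $c(w)$ be the least cost of a
representation of $w$, or $\infty$ if there is none. Then $c$ is subadditive, and
$c(tw)\le c(w)$ for $\abs t\le1$. Every term costs at least some $c_0>0$, so for finite
$b$ the set $\{c<b\}$ is a finite union of compact sets. For $\Lambda>0$, put
\[
\rho(v)=\inf_{w\in\R^k}\big(c(w)+\Lambda\norm{v-w}_2\big).
\]
This function inherits both inequalities from $c$, and
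$\min\{c_0,\Lambda\norm v_2\}\le\rho(v)\le\Lambda\norm v_2$. So it is an F-norm.

Let $v=F(x)-F(y)$ for an admissible pair at distance $\lambda$. Then
$\rho(v)\le c(v)\le\mu(\lambda)$. The compact set $\{c<\mu(\lambda)/\alpha\}$ does not
contain $v$, so $\rho(v)\ge\mu(\lambda)/\alpha$ once $\Lambda$ is large. One $\Lambda$
serves all of the finitely many pairs.
\end{proof}

\begin{lem}[Generic Projections]\label{lem:generic}
Let $P$ be a set of at most $N$ points in a normed space, and let $\Gamma\ge1$. Let $T$
be an injective linear map from the span of the differences to a Euclidean space, with
\[
\norm{x-y}\le\norm{T(x-y)}_2\le\Gamma\norm{x-y}\qquad\text{for }x,y\in P.
\]
Then $P$ has a linear $(\alpha,\delta)$-embedding into $\R^k$, provided $k\ge2$ and
\begin{equation}\label{eq:cond}
\frac{2\ln N}{k}+\ln\Big(\Gamma k\big(\sqrt k+2\sqrt{\ln N}\big)\Big)
\le(k-1)\,\alpha\mu(\delta).
\end{equation}
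\end{lem}
\begin{proof}
Let $G$ be a matrix with $k$ rows of independent standard Gaussians, and let $w$ be a
unit vector. Each coordinate of $Gw$ lies in $[-\theta,\theta]$ with probability at most
$\theta$. This and Gaussian concentration give
\[
\mathbb P\{\norm{Gw}_2\le N^{-2/k}\}\le N^{-2},\qquad
\mathbb P\{\norm{Gw}_2\ge\sqrt k+2\sqrt{\ln N}\}\le N^{-2}.
\]
So with positive probability, neither event occurs for any of the at most $\binom N2$
directions $T(x-y)$. Also, $G$ is almost surely injective on any given subspace of
dimension at most $k$. We can therefore fix $G$ so that none of these events occurs and
$F=GT$ is injective on the span of any $k$ differences. Extend $F$ linearly to the whole
space.

Take a representation $F(x-y)=\sum_{j\le r}a_jF(x_j-y_j)$. Write $\lambda=\norm{x-y}$
and $\lambda_j=\norm{x_j-y_j}\ge\delta$, with $\lambda_1$ the largest.

If $r<k$, injectivity gives $x-y=\sum_ja_j(x_j-y_j)$. Then
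$\lambda\le\sum_j\lambda_j$, and $\mu(\lambda)\le\sum_j\mu(\lambda_j)$ by
subadditivity.

If $r\ge k$, comparing Euclidean lengths gives
\[
\lambda\le r\Gamma'\lambda_1,\qquad\text{where }
\Gamma'=\Gamma N^{2/k}\big(\sqrt k+2\sqrt{\ln N}\big)\ge1 .
\]
The ratio $\ln(r\Gamma')/(r-1)$ decreases in $r$, and by~\eqref{eq:cond} it is at most
$\alpha\mu(\delta)$ when $r=k$. So by lemma~\ref{lem:mu},
\[
\mu(\lambda)\le\mu(\lambda_1)+\ln(r\Gamma')
\le\mu(\lambda_1)+(r-1)\alpha\mu(\delta)\le\alpha\sum_j\mu(\lambda_j).
\]
In both cases the hypothesis of lemma~\ref{lem:build} holds.
\end{proof}

\begin{lem}[All Scales]\label{lem:root}
Every set $P$ of at most $N$ points in $\ell_1^D$ has a $(1,0)$-embedding into $\R^k$
with $k=O(\ln N)$.
\end{lem}
\begin{proof}
Define $\Phi:\R^D\to L_2(\{1,\dots,D\}\times\R)$ by
$\Phi(x)(i,t)=\mathbf 1\{t\le x_i\}-\mathbf 1\{t\le0\}$. Each difference
$\Phi(x)-\Phi(y)$ takes values in $\{0,\pm1\}$, and its support has measure
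$\norm{x-y}_1$.

There is a linear map $A$ into $\R^k$, with $k=O(\ln N)$, such that
\begin{equation}\label{eq:planes}
\tfrac34\norm w_2^2\le\norm{Aw}_2^2\le\norm w_2^2
\end{equation}
whenever $w$ lies in the span of two differences of points of $\Phi(P)$. Indeed, choose
an orthonormal basis $e,e'$ for each of these at most $N^4$ spans, or just $e$ for a
line. By the Johnson--Lindenstrauss lemma, we can preserve the squared lengths of all
the vectors $e$, $e'$, and $(e+e')/\sqrt2$ to within $1/21$. The Gram matrices of the
images then have eigenvalues in $[6/7,8/7]$, and rescaling gives~\eqref{eq:planes}. Put
$F=A\Phi$.

A representation of $F(x)-F(y)$ has the form $A\phi=\sum_ja_jA\phi_j$, where
$\phi=\Phi(x)-\Phi(y)$ and $\phi_j=\Phi(x_j)-\Phi(y_j)$. It is not empty, since
$A\phi\ne0$. Let $c=\norm\phi_2$ and $c_j=\norm{\phi_j}_2$, with $c_1$ the largest. We
claim that $\sum_jc_j\ge c$. Suppose not.

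The function $\phi-a_1\phi_1$ equals $\pm1$ on a set of measure at least $c^2-c_1^2$,
so
\[
\tfrac34(c^2-c_1^2)\le\norm{A(\phi-a_1\phi_1)}_2^2
\le\Big(\sum_{j\ge2}c_j\Big)^2<(c-c_1)^2 .
\]
Dividing by $c-c_1>0$ gives $c_1<c/7$.

Next, $\abs{\langle\phi,\phi_j\rangle}\le c_j^2$, the measure of the support of
$\phi_j$. By~\eqref{eq:planes} on the span of $\phi$ and $\phi_j$, applying $A$ changes
this inner product by at most $cc_j/4$. Therefore
\[
\tfrac34c^2\le\norm{A\phi}_2^2\le\sum_j\abs{\langle A\phi,A\phi_j\rangle}
\le\sum_jc_j\Big(c_1+\frac c4\Big)\le\Big(\frac17+\frac14\Big)c^2,
\]
a contradiction. This proves the claim.

The function $u\mapsto\mu(u^2)$ is increasing and subadditive by lemma~\ref{lem:mu}.
So the cost $\sum_j\mu(c_j^2)$ is at least $\mu(c^2)=\mu(\norm{x-y}_1)$, and
lemma~\ref{lem:build} applies.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first example rests on the van Kampen--Flores theorem
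\cite[section~5.1]{M03}: for every continuous map from the $j$-skeleton of the
$(2j+2)$-dimensional simplex to $\R^{2j}$, there are two disjoint faces whose images
meet.

\begin{lem}[A Skeleton]\label{lem:skeleton}
Let $\delta>0$, and let $j,L\ge1$ be integers. There is a set $P\subset\ell_1^{2j+3}$
of at most $2^{2j+3}\binom{L+j}{j}$ points, with all distances at least $\delta$, that
has the following property. If $P$ has an $(\alpha,\delta)$-embedding into $\R^k$ with
$k\le2j$, then
\[
\mu(\delta L)\le2j\,\alpha\mu(\delta).
\]
\end{lem}
\begin{proof}
Let $K$ be the set of $x\in[0,\infty)^{2j+3}$ with coordinate sum $L$ and at most $j+1$
nonzero coordinates. This is the $j$-skeleton of a $(2j+2)$-dimensional simplex. Let
$Z=K\cap\Z^{2j+3}$ and $P=(\delta/2)Z$. Each $j$-dimensional face contains
$\binom{L+j}{j}$ points of $Z$, which gives the count. Distinct points of $Z$ are at
distance at least 2, and we call them \emph{neighbors} if the distance is 2. Neighbors
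correspond to points of $P$ at distance $\delta$. We regard the embedding as a map
$F:Z\to\R^{2j}$.

We extend $F$ to $K$ by rounding. For $x\in K$, let $S_i=x_1+\dots+x_i$. For
$0\le t<1$, let $z_t(x)$ be the vector whose partial sums are $\lfloor S_i+t\rfloor$. It
has nonnegative integer coordinates with sum $L$, and its support lies in that of $x$.
So $z_t(x)\in Z$. Put
\[
\bar F(x)=\int_0^1F(z_t(x))\,dt .
\]
For fixed $x$ and all but finitely many $t$, the map $z_t$ is constant near $x$. Hence
$\bar F$ is continuous, by dominated convergence.

The sums $S_i$ take at most $j$ distinct values strictly between $0$ and $L$. As $t$
increases, the rounding of each such value rises by one at most once. Each rise moves
one unit between two coordinates. When several occur at the same $t$, perform them one
at a time, largest value first. The partial sums then stay nondecreasing, so every
intermediate vector is in $Z$. We obtain a chain of neighbors
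$z^0=z_0(x),z^1,\dots,z^r$ with $r\le j$, where the $i$th move occurs at a time
$t_i\in(0,1)$. Integrating,
\begin{equation}\label{eq:chain}
\bar F(x)=F(z_0(x))+\sum_{i=1}^r(1-t_i)\big(F(z^i)-F(z^{i-1})\big).
\end{equation}

The van Kampen--Flores theorem gives $x,y\in K$ with disjoint supports and
$\bar F(x)=\bar F(y)$. Subtracting the two identities~\eqref{eq:chain} represents
$F(z_0(x))-F(z_0(y))$ at cost at most $2j\mu(\delta)$. The vectors $z_0(x)$ and
$z_0(y)$ have disjoint supports, so the corresponding points of $P$ are at distance
$\delta L$. Now apply~\eqref{eq:cost}.
\end{proof}

The second example is a rescaling of the point set in~\cite{CS,LMN}.

\begin{lem}[Hadamard Vectors]\label{lem:hadamard}
Let $\delta>0$, let $m$ be a power of 2, and let $1\le k\le m$. There is a set
$P\subset\ell_1^m$ of at most $2m+1$ points such that a linear
$(\alpha,\delta)$-embedding of $P$ into $\R^k$ forces
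\[
\mu\big(\delta\sqrt{m/k}\big)\le k\,\alpha\mu(\delta).
\]
\end{lem}
\begin{proof}
Let $P$ consist of $0$, the vectors $\delta e_i$, and the vectors
$y_w=\delta w/\sqrt{km}$, where $w$ runs over the rows of an $m\times m$ Hadamard
matrix. Take the coordinates of lemma~\ref{lem:coords} for the set
$\{F(\delta e_i)\}$, on which $\rho\le\mu(\delta)$. Let $c_l\in[-1,1]^m$ list the $l$th
coordinates of these $m$ vectors. By orthogonality of the rows,
\[
\sum_w\sum_{l=1}^k\langle w,c_l\rangle^2=m\sum_{l=1}^k\norm{c_l}_2^2\le km^2 .
\]
So some row $w$ has $\abs{\langle w,c_l\rangle}\le\sqrt{km}$ for all $l$. By linearity,
all coordinates of $F(y_w)$ lie in $[-1,1]$, and hence $\rho(F(y_w))\le k\mu(\delta)$.
On the other hand, $\norm{y_w}_1=\delta\sqrt{m/k}\ge\delta$, so the pair $(y_w,0)$ is
admissible.
\end{proof}

The last two examples have diameter at most 2, where $\mu$ is within a factor $\sqrt2$
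of the square root (lemma~\ref{lem:mu}). Given an $(\alpha,0)$-embedding, we may
therefore measure distance $d$ in any convenient unit and multiply $\rho$ by a constant
to obtain
\begin{equation}\label{eq:root}
\frac{\sqrt{d(x,y)}}{2\alpha}\le\rho(F(x)-F(y))\le\sqrt{d(x,y)} .
\end{equation}

\begin{lem}[A Spider]\label{lem:spider}
Let $n,J,k\ge1$ be integers, $B=\lceil4\alpha\rceil+1$, and $L=k^2B^{2J}$. If
\[
P=\{(t/L)e_a:\ t=0,\dots,L,\ a=1,\dots,n\}\subset\ell_1^n
\]
has an $(\alpha,0)$-embedding into $\R^k$, then $n^J\le(4L)^k$.
\end{lem}
\begin{proof}
Arrange~\eqref{eq:root} with $d(x,y)=L\norm{x-y}_1$, and translate so that $F(0)=0$.
Take the coordinates of lemma~\ref{lem:coords} for the differences of $F$ along
consecutive points of the legs, on which $\rho\le1$. For $1\le i\le J$, let
$t_i=k^2B^{2i}$ and $v_{i,a}=F((t_i/L)e_a)$. The coordinates of $v_{i,a}$ are at most
$t_i$ in absolute value. So the $n^J$ sums
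\[
v_{1,a_1}+\dots+v_{J,a_J}
\]
all have coordinates in $[-2L,2L]$.

Take two different sequences $(a_i)$, and let $i$ be the last index at which they
differ. By~\eqref{eq:root}, the value of $\rho$ on the difference of their sums is at
least
\[
\frac{\sqrt{2t_i}}{2\alpha}-\sum_{i'<i}\sqrt{2t_{i'}}
\ge\sqrt2\,kB^i\Big(\frac1{2\alpha}-\frac1{B-1}\Big)
\ge\frac{\sqrt2\,kB^i}{4\alpha}>k .
\]
By lemma~\ref{lem:coords}, no two of the sums lie in one unit cube of the coordinates.
The cube $[-2L,2L]^k$ is covered by $(4L)^k$ unit cubes.
\end{proof}

For the last example we quote two facts, both found in~\cite{M02}. First, for
$n,g\ge3$ there is a graph on $n$ vertices with at least $n^{1+1/g}/9$ edges and no
cycle of length at most $g$. Second, by the Sauer--Shelah lemma, a family of more than
$(M+1)^n$ subsets of an $M$-element set shatters some $n$-element set $H$. That is,
every subset of $H$ is the intersection of $H$ with a member of the family.

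\begin{lem}[Other Metrics]\label{lem:girth}
Let $N$ be sufficiently large in terms of $\alpha$. If every metric space with at most
$N$ points has an $(\alpha,0)$-embedding into $\R^k$, then
$k\ge c\,\alpha^{-1}(\ln N/\ln\ln N)^{3/2}$, with $c>0$ absolute.
\end{lem}
\begin{proof}
Write $\ell=\ln N$. We may assume $k\le\ell^2$. Set
\[
n=\lfloor\sqrt N\rfloor,\qquad g=\Big\lfloor\frac{\ell}{10\ln\ell}\Big\rfloor,\qquad
s=\Big\lfloor\frac{\sqrt g}{5\alpha}\Big\rfloor,\qquad t=gk^2 .
\]
Fix a graph on a set $V$ of $n$ vertices, with $M\ge n\ell^3$ edges and no cycle of
length at most $g$, and orient its edges. For each set $\sigma$ of edges, build a metric
space $P_\sigma$ as follows. Keep the edges of $\sigma$, with length 1. Join a new point
$o$ to every vertex by its own path of $t$ steps, each of length $k^{-2}$. Use the
shortest path metric $d$. There are $nt+1\le N$ points, and the ends of any edge outside
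$\sigma$ are at distance at least $g$.

The metric $d/g$ has diameter at most 2, so there are $F_\sigma$ and $\rho_\sigma$
satisfying~\eqref{eq:root} with $F_\sigma(o)=0$. Take the coordinates of
lemma~\ref{lem:coords} for the differences along the steps, on which
$\rho_\sigma\le1/k$. Vectors with coordinates in $[-1,1]$ then have $\rho_\sigma\le1$,
and for $x\in V$ the coordinates of $F_\sigma(x)$ lie in $[-t,t]$. Multiply the latter
by $2s$ and round to the nearest integers, obtaining $\psi_\sigma(x)\in\Z^k$.

There are at most $(4st+1)^{kn}=2^{o(M)}$ possible maps $\psi_\sigma:V\to\Z^k$. So some
family of $2^{M-o(M)}>(M+1)^n$ sets $\sigma$ shares a single map $\psi$. This family
shatters a set $H$ of $n$ edges. For an edge $e=(x,y)$, write
$\psi(e)=\psi(x)-\psi(y)$, and define $F_\sigma(e)$ likewise.

We claim that different $s$-element subsets of $H$ have different sums of $\psi(e)$.
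Otherwise, cancelling the common edges gives
$\psi(e_0)=\sum_{i=1}^r\pm\psi(e_i)$ for distinct edges of $H$, with $r\le2s-1$. Choose
$\sigma$ in the family that contains $e_1,\dots,e_r$ but not $e_0$. The relation
involves at most $4s$ endpoints, each with rounding error at most $1/(4s)$ in every
coordinate. So $F_\sigma(e_0)-\sum_i\pm F_\sigma(e_i)$ has coordinates in $[-1,1]$, and
\[
\rho_\sigma(F_\sigma(e_0))\le r+1\le2s<\frac{\sqrt g}{2\alpha}.
\]
This contradicts~\eqref{eq:root} and proves the claim.

The sums have entries in $[-4s^2t,4s^2t]$, so
$(n/s)^s\le\binom ns\le(8s^2t+1)^k$. Since $\ln(8s^2t+1)=O(\ln\ell)$, we get
$k=\Omega(s\ell/\ln\ell)$, as required.
\end{proof}

\appendix
\section{The Function $\mu$ and Coordinates for an F-Norm}\label{app}

Casey~\cite{Casey} defines $\mu$ as an expectation and evaluates it as
\[
\mu(\lambda)=\operatorname{atanh}\Big(\frac{\sqrt{2\lambda}}{1+\lambda}\Big)
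+\frac12\ln(1+\lambda^2).
\]
With $A_\pm=1+\lambda\pm\sqrt{2\lambda}$, the two terms are $\frac12\ln(A_+/A_-)$ and
$\frac12\ln(A_+A_-)$. Their sum is $\ln A_+$, the form used above.

\begin{lem}\label{lem:mu}
The functions $\mu$ and $h(u)=\mu(u^2)$ are increasing, concave, and subadditive on
$[0,\infty)$. For $\lambda>0$ and $t\ge1$,
\[
\ln\lambda\le\mu(\lambda),\qquad \mu(t\lambda)\le\mu(\lambda)+\ln t .
\]
For $0\le\lambda\le2$, we have $\sqrt\lambda\le\mu(\lambda)\le\sqrt{2\lambda}$.
\end{lem}
\begin{proof}
We have $h(u)=\ln(1+\sqrt2u+u^2)$, which is increasing, and
\[
h''(u)=-\frac{2u(\sqrt2+u)}{(1+\sqrt2u+u^2)^2}\le0 .
\]
So $h$ is concave, and so is $\mu(\lambda)=h(\sqrt\lambda)$. Both vanish at 0 and are
therefore subadditive. The next two inequalities follow from $\lambda\le A_+(\lambda)$
and $A_+(t\lambda)\le tA_+(\lambda)$. The last two follow from concavity, since
$h(\sqrt2)=\ln5>\sqrt2$ and $h'(0)=\sqrt2$.
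\end{proof}

The final lemma is Auerbach's choice of a basis of maximal volume.

\begin{lem}[Coordinates]\label{lem:coords}
Let $\rho$ be an F-norm on $\R^k$ with $\rho\le b$ on a finite set $S$. The span of $S$
has $k$ linear coordinates, some possibly zero, with the following properties. Every
member of $S$ has all coordinates in $[-1,1]$, and every vector of the span with all
coordinates in $[-1,1]$ has $\rho\le kb$.
\end{lem}
\begin{proof}
Among the bases of the span that are contained in $S$, choose one whose determinant has
the largest absolute value. Use its coordinates, padded with zeros. The first property
follows from Cramer's rule. For the second, the vector is a sum of at most $k$ terms
$tv$ with $v\in S$ and $\abs t\le1$, and each term has $\rho\le b$.
\end{proof}

\end{document}
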